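# Stability Bounds for All Ranking Costs at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper strengthens the stability bound of Cortes, Mohri, and Rastogi for ranking, under the same assumptions. For a $\beta$-stable algorithm with pairwise cost $c\in[0,B]$, we bound the generalization gap of all costs $\phi\circ c$, with $\phi$ 1-Lipschitz, on a single event of probability $1-\delta$. On samples of size $m$, the bound is of order $\beta\log((2+V)/\delta)+B\sqrt{\log(e/\delta)/m}$, where $V$ is the total variation of $\phi'$. In particular, all convex $\phi$ generalize simultaneously at the rate that is optimal for one fixed cost. A matching moment lower bound, for the magnitude-preserving cost, shows that the joint dependence on all parameters is optimal up to an absolute constant.

## 1 Motivation

Stability is a standard tool for the analysis of ranking algorithms. Extending the work of Bousquet and Elisseeff (2002), Cortes et al. (2007, Theorem 1) showed that a uniformly $\beta$-stable algorithm with pairwise cost $c\in[0,B]$ has, with probability $1-\delta$, a generalization gap of order at most $(\beta m+B)\sqrt{\log(e/\delta)/m}$.

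For one cost fixed in advance, the optimal rate is now known. After the advances of Feldman and Vondrák (2019) and Bousquet et al. (2020), Lei et al. (2020) reduced the stability term for pairs to $\beta\log m\log(e/\delta)$. Nguyen-Cung and Nguyen (2026a) removed the factor $\log m$ for pointwise losses and obtained the order

$$\beta\log(e/\delta)+B\sqrt{\log(e/\delta)/m}.\tag{1}$$

This rate carries over to pairs by averaging over splittings of the sample into disjoint pairs. It cannot be improved (Dewasurendra, 2026; Nguyen-Cung & Nguyen, 2026b).

A ranking system, however, is seldom judged by one predetermined cost. One may ignore errors below a tolerance, cap large errors, or examine only the worst pairs, and these choices are often made after seeing the data. This calls for a bound that holds for many costs $\phi\circ c$ together. Combining (1) with a covering argument adds a term $\beta\log(B/\beta)$ for convex $\phi$, and a term $\sqrt{\beta B}$ for general Lipschitz $\phi$. Related work treats families of risk functionals by uniform convergence (Leqi et al., 2022), or estimates the distribution of prediction errors of stable algorithms (Steinberger & Leeb, 2023; Amann et al., 2023).

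We determine the exact price of choosing the cost from the data. With probability $1-\delta$, every 1-Lipschitz $\phi$ has a gap of order at most

$$\beta\log\frac{2+\min\{V(\phi),B/\beta\}}{\delta}+B\sqrt{\frac{\log(e/\delta)}m},\tag{2}$$

where $V(\phi)$ is the total variation of $\phi'$. The identity function gives back (1). All convex functions are covered at that same rate, and functions with $k$ convex or concave pieces add only a term of order $\beta\log k$. This term neither multiplies $\log(1/\delta)$ nor affects the sampling term.

Section 2 introduces the cost functions and reduces the problem to random signs. Section 3 proves (2), and Section 4 proves the matching lower bound.

## 2 Setting

Let $S=(z_1,\dots,z_m)$, $m\ge2$, be an i.i.d. sample of labeled points $z_i=(x_i,y_i)$, and let $h_S$ be the hypothesis learned from it. We write $\lesssim$ for an inequality up to an absolute factor. The letter $A$ denotes a positive absolute constant that may change between occurrences. For a set, $|\cdot|$ is its Lebesgue measure or, in Section 4, its cardinality.

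### 2.1 Cost functions

**Definition 1.** *A measurable statistic $f_S(z,z')\in[0,B]$ is $\beta$-stable, for $\beta>0$, if replacing one example of $S$ changes it by at most $\beta$ at every $(z,z')$.*

The main example is $f_S=c(h_S,\cdot,\cdot)$, where $c$ is one of the costs of Cortes et al. (2007), such as

$$c^n_{\rm MP}(h,z,z')=\big|(h(x')-h(x))-(y'-y)\big|^n,\qquad n=1,2.$$

Their assumption $|h(x)-y|\le M$ gives $B=(2M)^n$. Their $\beta$-stability, defined by deleting an example, implies Definition 1 with $2\beta$.

Let $\Phi$ be the set of 1-Lipschitz functions on $[0,B]$. For $\phi\in\Phi$, put

$$R_\phi=\mathrm E_{z,z'}\,\phi(f_S(z,z')),\qquad \widehat R_\phi=\frac1{m^2}\sum_{i,i'=1}^m\phi(f_S(z_i,z_{i'})).$$

Let $V(\phi)\in[0,\infty]$ be the least total variation of a version of $\phi'$, and set

$$\Phi_k=\{\phi\in\Phi:V(\phi)\le k\},\qquad N(\phi)=2+\min\{V(\phi),B/\beta\}.$$

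Convex members of $\Phi$ lie in $\Phi_2$. Those with $k$ convex or concave pieces lie in $\Phi_{4k}$.

### 2.2 Reduction to random signs

We will bound the $L_p$ norm of $\sup_\phi(|R_\phi-\widehat R_\phi|-A\beta\log N(\phi))_+$. Averaging only over $i\ne i'$ changes $\widehat R_\phi$ by at most $B/m$. By Jensen's inequality, we may also replace $R_\phi$ by the off-diagonal average of $\phi\circ f_S$ over an independent second sample.

Generate the two samples from i.i.d. points $z_i^{\pm1}$ and a uniform $\xi\in\{-1,1\}^m$, as $S_\xi=(z_i^{\xi_i})_i$ and $S_{-\xi}$. From now on we condition on the points $z_i^{\pm1}$.

For $\omega=(i,i',s,s')$ with $i\ne i'$ and $s,s'\in\{-1,1\}$, let $a_\omega=f_{S_\xi}(z_i^s,z_{i'}^{s'})$. Each $a_\omega$ is a $\beta$-Lipschitz function of $\xi$ for the Hamming distance. Write $\mathrm{Av}$ for the average over $\omega$, and $\mu$ for the distribution of $a_\omega$ under uniform $\omega$. For an array $g=(g_\omega)$, define

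$$G(g)=2\,\mathrm{Av}[(s\xi_i+s'\xi_{i'})g_\omega],\qquad D(t)=G(1_{a>t}).$$

Thus $G(g)$ is the average of $g$ over pairs from $S_\xi$ minus its average over pairs from $S_{-\xi}$. The quantity to control is

$$G(\phi(a))=\int_0^B\phi'(t)D(t)\,dt.\tag{3}$$

### 2.3 Cells

For $u\in[0,1]$, let $q(u)=\min\{t\in[0,B]:\mu([0,t])+t/B\ge2u\}$. This is also $\beta$-Lipschitz in $\xi$. The *cells* of level $j\ge0$ are the possibly empty open intervals $I=(q(i2^{-j}),q((i+1)2^{-j}))$, $0\le i<2^j$. They satisfy

$$\mu(I)\le2^{1-j},\qquad w_I:=2^j|I|\le2B.\tag{4}$$

The cells form a binary tree. When $\xi$ varies, a cell is identified by its position in the tree. We write $\hat I$ for the parent of $I$ and $I_-,I_+$ for its children, and $I\preceq Q$ if $I$ is $Q$ or a descendant of $Q$. The point $t_I(\tau)$ at relative position $\tau\in(0,1)$ in $I$ is $\beta$-Lipschitz in $\xi$.

Put $[t\pm r]=[t-r,t+r]$ and $A_0=1200$. A point $t\in I$ is *regular for $I$* if its distance to both endpoints exceeds $|I|/200$ and

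$$\mu(I\cap[t\pm r])\le A_0r/w_I\quad\text{for all }r>0.$$

By the Hardy–Littlewood weak type inequality, the last condition fails on a set of measure at most $6\mu(I)w_I/A_0\le|I|/100$. Irregular points therefore occupy at most $1/50$ of $I$.

Let $\langle D\rangle_I$ be the Lebesgue average of $D$ on $I$, and let $D_j$ equal $\langle D\rangle_I$ on each cell $I$ of level $j$. For a function $\chi\ge0$, let $\chi^*_I(\theta)$ be the least $y$ such that $|\{\chi>y\}\cap I|\le\theta|I|$. Then also $|\{\chi\ge\chi_I^*(\theta)\}\cap I|\ge\theta|I|$. Define

$$H_I=\int_{I_-}(D-\langle D\rangle_I),\qquad O_I=|I|\cdot\big(|D-\langle D\rangle_I|\big)^*_I(1/4).$$

Both are zero if $I$ is empty.

## 3 Stability bounds

### 3.1 A localized exponential inequality

Nguyen-Cung and Nguyen (2026a) bound exponential moments by counting the fixed points of a random map on the cube. We use their random map, but count only isolated fixed points. This allows a change in $g$ to be charged to either of the two sign vectors, as with the gradients of Hajłasz (1996).

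**Lemma 1.** *Let $\mathcal G\subseteq\{-1,1\}^m$. For $\xi\in\mathcal G$ and $d\ge1$, let $g(\xi)$ and $b(\xi,d)\ge0$ be arrays with $\mathrm{Av}\,b(\xi,d)\le\gamma d$. Assume that, entrywise,*

$$|g(\xi)-g(\xi')|\le b(\xi,d)+b(\xi',d)$$

*whenever $\xi,\xi'\in\mathcal G$ are at distance $d$. Then, for $|\lambda|\le1/(250\gamma)$,*

$$\mathrm E\Big[1_{\mathcal G}\exp\Big(\lambda G(g)-\frac{32\lambda^2}m\mathrm{Av}\,g^2\Big)\Big]\le2.$$

*Proof.* Write $G(g)=\sum_k\xi_kv_k$ with $v_k=2\mathrm{Av}[(s1_{i=k}+s'1_{i'=k})g]$. By the Cauchy–Schwarz inequality, $\sum_kv_k^2\le16\,\mathrm{Av}\,g^2/m$. Let $u_k$ be $\lambda v_k$ clipped to $[-\frac12,\frac12]$, and let $e_k(\xi,d)=2|\lambda|\mathrm{Av}[1_{k\in\{i,i'\}}b(\xi,d)]$. Then

$$|u_k(\xi)-u_k(\xi')|\le e_k(\xi,d)+e_k(\xi',d),\qquad\sum_ke_k(\xi,d)\le4|\lambda|\gamma d.$$

Draw $U_1,\dots,U_m$ independently and uniformly from $[-1,1]$. Call $\xi\in\mathcal G$ *fixed* if $\xi_k(u_k(\xi)-U_k)>0$ for all $k$. This has probability $2^{-m}\prod_k(1+\xi_ku_k)$. Call $\xi$ *isolated* if, for every $d\ge1$, fewer than $d/2$ indices $k$ satisfy

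$$|u_k(\xi)-U_k|\le e_k(\xi,d).\tag{5}$$

Suppose that $\xi$ and $\xi'$ are fixed and at distance $d\ge1$. At each of the $d$ indices where they differ, $U_k$ lies between $u_k(\xi)$ and $u_k(\xi')$, so (5) holds for $\xi$ or for $\xi'$. Hence at most one point is both fixed and isolated.

Given that $\xi$ is fixed, the $U_k$ are independent and uniform on intervals of length at least $1/2$ with endpoint $u_k(\xi)$. So (5) has conditional probability at most $2e_k(\xi,d)$. The probability that it holds for at least $r=\lceil d/2\rceil$ indices is at most

$$(8|\lambda|\gamma d)^r/r!\le(16e|\lambda|\gamma)^r\le5^{-r}.$$

These bounds sum over $d$ to at most $1/2$. Thus $\sum_{\xi\in\mathcal G}\Pr[\xi\text{ fixed}]\le2$, that is, $\mathrm E[1_{\mathcal G}\prod_k(1+\xi_ku_k)]\le2$. To conclude, use $\log(1+u)\ge x-2x^2$, which holds when $u$ is $x$ clipped to $[-\frac12,\frac12]$. □

We pass to moments by a standard consequence of Markov's inequality. For $X\ge0$, $\lambda>0$ and $p\ge1$,

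$$\mathrm Ee^{\lambda X}\le e^L\quad\Longrightarrow\quad\|X\|_p\lesssim(p+L)/\lambda.\tag{6}$$

**Lemma 2.** *For every $p\ge1$ and every cell $I$ of level $j$,*

$$\Big\|\int_0^BD\Big\|_p\lesssim\beta p+B\sqrt{p/m},\qquad\|H_I\|_p+\|O_I\|_p\lesssim2^{-j}\big(\beta p+2^{-j/2}B\sqrt{p/m}\big).$$

*Proof.* In each case we apply Lemma 1 with both signs of $\lambda$, then use (6) and optimize over the permitted $\lambda$. For the first bound, take $g=a$ and $b=\beta d$.

Let $I=(x,z)$, and let $y$ be the common endpoint of its children. Then $H_I=G(g)$ for

$$g=\frac{(\min\{a,y\}-x)_+\,(z-\max\{a,y\})_+}{z-x},$$

with $g=0$ if $x=z$. This expression is 1-Lipschitz in each of its four variables, vanishes unless $a\in I$, and is at most $|I|$. We may take $b=4\beta d\,1_{a\in I}$. By (4), $\gamma\lesssim2^{-j}\beta$ and $\mathrm{Av}\,g^2\lesssim2^{-3j}B^2$, as required.

For $O_I$, fix $\tau$ and put $t=t_I(\tau)$. Let $\mathcal G$ be the set of $\xi$ for which $I$ is nonempty and $t$ is regular for $I$. We have $|I|(\langle D\rangle_I-D(t))=G(g)$ for

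$$g=(a-x)_+1_{a\le t}-(z-a)_+1_{a>t}.$$

Again $g$ vanishes unless $a\in I$, and $|g|\le|I|$. Put $r=2\beta d$. If $1_{a>t}$ differs between two sign vectors at distance $d$, then $|a-t|\le r$ at both. So we may take $b=1_{a\in I}(r+2|I|1_{|a-t|\le r})$, and regularity gives $\gamma\lesssim2^{-j}\beta$.

Now integrate the conclusion of Lemma 1 over $\tau$. Whenever $I$ is nonempty, a set of $\tau$ of measure at least $1/4-1/50>1/5$ has $\xi\in\mathcal G$ and $|G(g)|\ge O_I$. Hence $\mathrm Ee^{\lambda O_I}\le1+20\exp(A\lambda^22^{-3j}B^2/m)$ for $0<\lambda\le2^j/(A\beta)$. □

### 3.2 Many levels at once

Summing Lemma 2 over $J$ levels would give the term $\beta pJ$. The next proposition replaces it by $\beta(p+J)$. Its proof uses the median stopping construction of Lerner (2010), in the form suited to non-doubling measures (Hänninen, 2017). It also uses Maurey's sampling method (Pisier, 1981) and a discarding rule from packing problems (Chekuri et al., 2019).

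**Proposition 1.** *Let $0\le j_0<J$ and $p\ge1$ satisfy $2^{-j_0/2}B\le\beta\sqrt{pm}$. Then*

$$\Big\|\int_0^B|D_J-D_{j_0}|\Big\|_p\lesssim\beta(p+J).$$

*Proof.* In Steps 1–4, $\xi$ is fixed. We consider nonempty cells of levels $j_0,\dots,J$, and call those of level $J$ *leaves*.

*Step 1: a sparse family of cells.* Let $\chi=|D-D_{j_0}|$, $\mathrm{med}_I=\chi_I^*(1/2)$ and $\mathrm{up}_I=\chi_I^*(1/4)$. Select all cells of level $j_0$. Whenever $Q$ is selected, also select its *successors*, the maximal descendants $I$ with $\mathrm{med}_I>\mathrm{up}_Q$.

At least half of each successor lies in $\{\chi>\mathrm{up}_Q\}$, so the successors of $Q$ have total length at most $|Q|/2$. Let $\mathcal S$ be the set of selected cells of level greater than $j_0$. Summing a geometric series gives, for every cell $Q$,

$$\sum_{I\in\mathcal S,\ I\preceq Q}|I|\le2|Q|.\tag{7}$$

If $I$ is a successor of $Q$, maximality gives $\Delta_I:=\mathrm{up}_I-\mathrm{med}_{\hat I}\ge\mathrm{up}_I-\mathrm{up}_Q>0$. If $Q$ is the lowest selected cell at or above a leaf $L$, then $\mathrm{med}_L\le\mathrm{up}_Q$. Moreover, some point of $L$ has both $\chi\le\mathrm{med}_L$ and $|D-D_J|\le O_L/|L|$. So the constant value of $|D_J-D_{j_0}|$ on $L$ is at most $\mathrm{med}_L+O_L/|L|$. Telescoping along the selected ancestors of each leaf yields

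$$\int|D_J-D_{j_0}|\le\sum_{\text{level }j_0}O_I+\sum_{\text{level }J}O_I+X,\qquad X=\sum_{I\in\mathcal S}|I|\Delta_I.$$

By Lemma 2 and the hypothesis, the first two sums have $L_p$ norm $\lesssim\beta p$. It remains to bound $X$.

*Step 2: probes.* Define

$$\alpha_Q=\frac1{|Q|}\sum_{I\in\mathcal S:\ I=Q\text{ or }\hat I=Q}|I|,$$

and let $\rho$ equal $1/w_L$ on each leaf $L$. Then $\int\rho\le1$ and $\int_Qw_Q\rho\le|Q|$. Let $E_Q$ be the set of $t\in Q$ that are regular for $Q$ and for their leaf, and satisfy

$$w_Q\rho(t)\le50,\qquad\sum_{Q'\preceq Q}\alpha_{Q'}1_{Q'}(t)\le200.$$

Each of these four conditions excludes at most $1/50$ of $Q$. For the last two, this follows from Markov's inequality and (7). Considering the highest $Q$ with $t\in E_Q$ shows that

$$\sum_Q\alpha_Q1_{E_Q}(t)\le200\quad\text{for all }t.\tag{8}$$

A *probe* of level $j\in\{j_0+1,\dots,J\}$ consists of a uniformly random position $I$ among the $2^j$ positions of that level, and two independent uniform numbers $\tau,\tau'\in(0,1)$. Its law does not depend on $\xi$. Put $t=t_I(\tau)$ and $t'=t_{\hat I}(\tau')$. The probe is *valid* if $I\in\mathcal S$, $t\in E_I$ and $t'\in E_{\hat I}$.

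For a nonnegative function $\psi$ of a probe, let $\Sigma[\psi]$ be the sum over $j$ of $\mathrm E[1_{\rm valid}\psi]$ for a probe of level $j$. Since $2^{-j}w_I=|I|$, every function $\psi(Q,t)\ge0$ satisfies

$$\Sigma\big[w_I(\psi(I,t)+\psi(\hat I,t'))\big]\le\sum_Q\alpha_Q\int_{E_Q}\psi(Q,t)\,dt.\tag{9}$$

Given $I\in\mathcal S$, with probability at least $(\frac14-\frac4{50})(\frac12-\frac4{50})>\frac1{20}$ the probe is valid, $\chi(t)\ge\mathrm{up}_I$ and $\chi(t')\le\mathrm{med}_{\hat I}$. Since $D_{j_0}$ is constant on $\hat I$, it follows that

$$\Sigma\big[w_I|D(t)-D(t')|\big]\ge X/20.\tag{10}$$

*Step 3: sensitivity of a probe.* For $l\ge1$, let $r_l=2^l\beta$ and

$$\kappa_l(Q,t)=\frac{\mu([t\pm r_l])}{r_l}\ 1_{r_l\le|Q|/600}\ 1_{\mu([t\pm r_l])>2^{-J}}.$$

Associate with a valid probe the vector $Y=(Y_l)_{l\ge0}$ given by

$$Y_0=w_I(\rho(t)+\rho(t')),\qquad Y_l=\frac{|I|}{r_l}1_{r_l>|I|/600}+w_I\big(\kappa_l(I,t)+\kappa_l(\hat I,t')\big).$$

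We claim that, with $A_1=1600$,

$$\Sigma[Y_l]\le A_1\ \text{ for all }l\ge0,\qquad\Sigma\Big[\sum_lY_l^2\Big]\lesssim J.\tag{11}$$

Along any branch of the tree, the lengths of successive cells of $\mathcal S$ at least halve. Averaging over a uniform branch shows that the first term of $Y_l$ contributes at most $1200$ to $\Sigma[Y_l]$. By (8), (9) and $\int\mu([t\pm r])\,dt=2r$, the second term contributes at most $400$. Likewise $\Sigma[Y_0]\le200$.

For the second claim, note that $w_I\le2w_{\hat I}$, so $Y_0\le150$. The squares of the first terms of the $Y_l$ have a bounded sum. These two parts contribute $\lesssim J$. By (9), it remains to bound

$$\sum_{l\ge1}\sum_Q\alpha_Q\int_{E_Q}w_Q\kappa_l(Q,t)^2\,dt.\tag{12}$$

Let $m_l(x)=\mu([x\pm2r_l])$. Suppose that $t\in E_Q$, $\kappa_l(Q,t)>0$ and $|x-t|\le r_l$. Then $[t\pm r_l]\subseteq[x\pm2r_l]\subseteq[t\pm3r_l]\subseteq Q$, so

$$x\in Q,\qquad m_l(x)>2^{-J},\qquad w_Q\kappa_l(Q,t)\le w_Qm_l(x)/r_l\le3A_0.$$

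Let $\Psi_l(x)$ be the largest of the numbers $w_Qm_l(x)/r_l$, $Q\ni x$, that do not exceed $3A_0$. Set $\Psi_l(x)=0$ if there is none or if $m_l(x)\le2^{-J}$. In (12), write one factor $\mu([t\pm r_l])$ as an integral over $x$. By (8), the expression (12) is then at most $400\int\sum_l\Psi_l(x)\,\mu(dx)$.

Fix $x$. The indices $l$ with $m_l(x)>2^{-J}$ form a half-line of integers. On it, put $n_l=l+\lfloor\log_2(1/m_l(x))\rfloor$. This sequence rises by at most one per step, and by at least $k-J$ over its first $k$ steps. Hence at most $J$ indices repeat an earlier value, and together they contribute at most $3A_0J$ to $\sum_l\Psi_l(x)$.

For the other indices, the numbers $r_l/m_l(x)$ lie in distinct intervals $[\beta2^{n_l},\beta2^{n_l+1})$. Each of the at most $J+1$ cells $Q\ni x$ therefore contributes at most $12A_0$. This proves (11).

*Step 4: thinning.* For each level $j$, draw independent probes indexed by $(j,\nu)$, $\nu=1,2,\dots$. For a valid probe, let $s=1+\lfloor(\sum_lY_l^2)^{1/2}\rfloor$. Call probe $(j,\nu)$ a *candidate* if it is valid and $s\le\nu<2s$. Since $\sum_{\nu=s}^{2s-1}1/\nu\in[\frac12,1]$,

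$$\tfrac12\Sigma[\psi]\le\mathrm E\sum_{\rm candidates}\frac\psi\nu\le\Sigma[\psi],\qquad\mathrm E\sum_{\rm candidates}\nu\le2\Sigma[s^2]\lesssim J.\tag{13}$$

In particular, there are almost surely finitely many candidates. Each has a vector $y=Y/\nu$ with $\sum_ly_l^2\le1$.

Discard a candidate if, for some $l$ with $y_l>0$, the entries $y'_l\le y_l$ of the other candidates have sum greater than $2A_1+2$. Condition on the candidate. This sum has independent terms in $[0,y_l]$, and its mean is at most $A_1$ by (11) and (13). Using $e^x\le1+2x$ on $[0,1]$, Chernoff's bound shows that it exceeds $2A_1+2$ with probability at most $e^{-2/y_l}\le y_l^2/2$.

Each candidate thus survives with conditional probability at least $1/2$. Considering the survivor with the largest $l$th entry gives

$$\sum_{\rm survivors}Y_l/\nu\le2A_1+3\quad\text{for all }l\ge0.\tag{14}$$

*Step 5: exponential moment.* For a survivor, let $\ell=\lfloor\log_2|I|\rfloor$, and let $\sigma\in\{-1,1\}$ be the sign of $D(t)-D(t')$. Define

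$$g=\sum_{\rm survivors}\frac{\sigma\,2^{j+\ell}}\nu\,(1_{a>t}-1_{a>t'}).$$

As $w_I/2<2^{j+\ell}\le w_I$, inequalities (10) and (13) give $\mathrm E_{\rm probes}G(g)\ge X/160$.

Each term of $g$ vanishes unless $a\in\hat I$. By (4),

$$(\mathrm{Av}\,g^2)^{1/2}\le4B\sum_j2^{-j/2}\sum_\nu\nu^{-1}1_{(j,\nu)\text{ candidate}}.$$

Each inner sum has independent terms in $[0,1]$ and mean at most one, so its second moment is at most two. Therefore $\mathrm E_{\rm probes}\mathrm{Av}\,g^2\lesssim2^{-j_0}B^2\le\beta^2pm$.

Now fix the probes and let $\xi$ vary. The *label* of $\xi$ is its set of survivors, together with $\sigma$ and the parity of $\ell$ for each survivor. Take two sign vectors with the same label at distance $d$, put $r=2\beta d$, and compare one term of $g$.

If the two values of $\ell$ agree, the term changes at $\omega$ only if $a_\omega\in\hat I$ for one of the vectors and $a_\omega$ is within $r$ of $\{t,t'\}$ for both. If they disagree, the two lengths $|I|$ differ by a factor of more than two and by at most $r$, so both are at most $2r$. Hence Lemma 1 applies on each label class with

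$$b=\sum_{\rm survivors}\frac{2w_I}\nu\,1_{a\in\hat I}\,\big(1_{|a-t|\le r}+1_{|a-t'|\le r}+1_{|I|\le2r}\big).$$

To estimate $\mathrm{Av}\,b$, choose $l\ge1$ with $r\le r_l<2r$. For $(Q,x)$ equal to $(I,t)$ or $(\hat I,t')$, we bound $w_I\,\mu(\hat I\cap[x\pm r_l])$ in three cases.

- If $r_l>|Q|/600$, it is at most $w_I\mu(\hat I)\le4|I|\le4r_lY_l$.
- If $r_l\le|Q|/600$ and $\mu([x\pm r_l])>2^{-J}$, it is at most $r_lY_l$.
- If $\mu([x\pm r_l])\le2^{-J}$, it is at most $A_0r_lY_0$. Indeed, let $L$ be the leaf of $x$. When $r_l\le|L|/200$, use regularity for $L$. Otherwise use $2^{-J}=|L|\rho(x)$.

The third indicator in $b$ is handled as in the first case. By (14), $\mathrm{Av}\,b\lesssim\beta d$.

Let $W=\sum_{\rm survivors}\nu$, which is determined by the label. The sum of $e^{-W}$ over all labels is at most $\prod_{j,\nu}(1+4e^{-\nu})\le e^{3J}$. Thus, for $\lambda=1/(A\beta)$,

$$\mathrm E_\xi\exp\Big(\lambda G(g)-\frac{32\lambda^2}m\mathrm{Av}\,g^2-W\Big)\le2e^{3J}.$$

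Average over the probes, and move that average into the exponent by Jensen's inequality. Since $\mathrm E_{\rm probes}W\lesssim J$ by (13), we obtain $\mathrm E_\xi e^{\lambda X/160}\le e^{A(p+J)}$. Inequality (6) completes the proof. □

### 3.3 Generalization bounds

**Theorem 1.** *There is an absolute constant $A$ such that, for every $\beta$-stable statistic with values in $[0,B]$ and every $p\ge1$,*

$$\Big\|\sup_{\phi\in\Phi}\big(|R_\phi-\widehat R_\phi|-A\beta\log N(\phi)\big)_+\Big\|_p\le A\big(\beta p+B\sqrt{p/m}\big).$$

*Consequently, for $0<\delta<1$, with probability at least $1-\delta$, all $\phi\in\Phi$ satisfy*

$$|R_\phi-\widehat R_\phi|\le eA\bigg(\beta\log\frac{eN(\phi)}\delta+B\sqrt{\frac{\log(e/\delta)}m}\bigg).$$

*Proof.* Linear interpolation on a grid of mesh $\beta$ changes $\phi$ by at most $\beta$ and gives $V\le2B/\beta$. It therefore suffices to treat functions with $V(\phi)<\infty$, with $2+V(\phi)$ in place of $N(\phi)$. By Section 2.2, we may work with (3).

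Let $\mathcal E=\beta p+B\sqrt{p/m}$, and let $j_0\ge0$ be the least integer with $2^{-j_0/2}B\le\beta\sqrt{pm}$. We have $D_j\to D$ in $L_1[0,B]$. On a cell $I$ of level $j$,

$$\int_I\phi'\,(D_{j+1}-D_j)=\big(\langle\phi'\rangle_{I_-}-\langle\phi'\rangle_{I_+}\big)H_I,$$

where the right side is read as zero if a child is empty. The coefficients of the $H_I$ have absolute value at most $2$. Within one level, their absolute values sum to at most $V(\phi)$.

Put $J=\max\{j_0,\lceil2\log_2(2+V(\phi))\rceil\}$. Then $V(\phi)\le2^{j/2}$ for $j\ge J$, and so

$$\Big|\int\phi'D\Big|\le\Big|\int D\Big|+2\sum_{j<j_0}\sum_{\text{level }j}|H_I|+\sum_{j\ge0}2^{j/2}\max_{\text{level }j}|H_I|+Z_J,$$

where $Z_J=\int|D_J-D_{j_0}|$. Only the last term depends on $\phi$.

By Lemma 2, the first term has $L_p$ norm $\lesssim\mathcal E$. For $j<j_0$ we have $\beta p<2^{-j/2}B\sqrt{p/m}$, so the second term has norm $\lesssim\sum_j2^{-j/2}B\sqrt{p/m}\lesssim\mathcal E$. The third term also has norm $\lesssim\mathcal E$, because

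$$\Big\|\max_{\text{level }j}|H_I|\Big\|_p\le2\max_{\text{level }j}\|H_I\|_{p+j}\lesssim2^{-j}(1+j)\mathcal E.$$

Finally, let $u\ge p$. For each $J>j_0$, Proposition 1 at order $u+J$ and Markov's inequality give $\Pr[Z_J>A\beta(u+J)]\le e^{-u-J}$. Summing over $J$ and integrating the tail yields

$$\Big\|\sup_{J>j_0}(Z_J-A\beta J)_+\Big\|_p\lesssim\beta p.$$

For a given $\phi$, either $J=j_0$ and $Z_J=0$, or $J\lesssim\log(2+V(\phi))$. This proves the moment bound. Markov's inequality with $p=\log(e/\delta)$ gives the second statement. □

**Corollary 1.** *Under the hypotheses of Theorem 1 of Cortes et al. (2007), with probability at least $1-\delta$, all convex 1-Lipschitz $\phi$ satisfy*

$$|R_\phi-\widehat R_\phi|\lesssim\beta\log\frac e\delta+(2M)^n\sqrt{\frac{\log(e/\delta)}m}.$$

*Proof.* Take $f_S=c(h_S,\cdot,\cdot)$ and use $N(\phi)\le4$. □

When the scores themselves are stable, the costs need not be functions of one base cost.

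**Corollary 2.** *Assume that $|h_S(x)-y|\le M$, and that replacing an example changes $h_S$ by at most $\gamma$ at every point. Consider all costs $\psi(h(x)-y,\,h(x')-y')$, where $\psi$ is convex and $\sigma$-Lipschitz in each argument separately on $[-M,M]^2$. With probability at least $1-\delta$, all of them have a generalization gap*

$$\lesssim\sigma\Big(\gamma\log(e/\delta)+M\sqrt{\log(e/\delta)/m}\Big).$$

*Proof.* Let $\pi$ and $\hat\pi$ be the true and empirical laws of $h_S(x)-y$. We have

$$\pi\otimes\pi-\hat\pi\otimes\hat\pi=(\pi-\hat\pi)\otimes\pi+\hat\pi\otimes(\pi-\hat\pi).$$

Integrating out one argument of $\psi$ leaves a convex $\sigma$-Lipschitz function of the other. This function depends on $S$, which Theorem 1 permits. Apply the theorem to $f_S(z,z')=h_S(x)-y+M$. □

Under their boundedness assumption, Inequality (45) of Cortes et al. (2007) gives $\gamma=O(C/m)$ for MPRank and SVRank, where $C$ is the trade-off parameter. The resulting bound tends to zero whenever $C=o(m)$, whereas theirs requires $C=o(\sqrt m)$.

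## 4 Lower bounds

We first construct pointwise statistics. Let the sample be uniform on a set $\mathcal X$ of $2m$ points, and let $T$ be the set of its distinct points. For a function $f(T,z)$, write

$$\mathrm{gap}(\phi)=\frac1{2m}\sum_{z\in\mathcal X}\phi(f(T,z))-\frac1m\sum_{i=1}^m\phi(f(T,z_i)).$$

We use the Poisson change of measure of Li and El Gamal (2018), iterated as in the cascades of Ruelle (1987). The mapping theorem, product formula and Mecke formula for Poisson processes can be found in Last and Penrose (2017).

Let $(\eta_v)$ be a homogeneous Poisson process on $(0,\infty)$, marked by independent uniform subsets $K_v\subseteq\mathcal X$. For $0<\theta\le1/4$, put

$$\eta_v(T)=\eta_v\,e^{-\theta|T\cap K_v|}\,(2-e^\theta)^{-|T\setminus K_v|}.\tag{15}$$

The factor multiplying $\eta_v$ is the reciprocal of a likelihood ratio. By the mapping theorem, $(\eta_v(T))$ is therefore a Poisson process of the same rate for each fixed $T$. Its marks are independent, and contain each point of $T$ with probability $e^\theta/2$ and each other point with probability $1/2$.

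Adding a new point to $T$ changes $-\theta^{-1}\log\eta_v(T)$ by $1$ if the point lies in $K_v$. Otherwise it changes it by $\theta^{-1}\log(2-e^\theta)\in[-2,0]$.

**Proposition 2.** *There are absolute constants $\alpha\in(0,1/4]$ and $A$ with the following property. For every integer $J\ge1$, with $L=\alpha^{-J-1}\log2$, there is a random function $f(T,z)\in[0,L]$ that changes by at most $3$ when a point is added to $T$, and such that, for every sample,*

$$\mathrm E\sup_{\phi\in\Phi_{2L}}|\mathrm{gap}(\phi)|\ge J/A-A.$$

*Proof.* Let $\theta_j=\alpha^{j+1}$. Let $f_0$ be a random constant such that $e^{-\theta_0f_0}$ is standard exponential. For $j\ge1$, use (15) with $\theta=\theta_j$ and rate $2/\Gamma(1+\alpha)$. Attach an independent copy $f^v$ of $f_{j-1}$ to each $v$, and set

$$f_j(T,z)=\sup_{v:\ z\in K_v}\big\{-\theta_j^{-1}\log\eta_v(T)-f^v(T\cap K_v,z)\big\}.$$

The interval $[-2,3]$ contains $[-2,0]$ and is invariant under $x\mapsto1-x$. By induction, adding a point to $T$ changes $f_j$ by an amount in $[-2,3]$.

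*Conditional laws.* For each fixed $T$ there is a random pair of functions $(F_j,\hat F_j)$, with a law that does not depend on $T$, such that the following holds. Given the pair, the probability of $e^{-\theta_jf_j(T,z)}\ge x$ is $F_j(x)$ for $z\notin T$ and $\hat F_j(x)$ for $z\in T$.

For $j=0$, both functions are the indicator of that event. For the inductive step, let $(F^v,\hat F^v)$ be the pair for $f^v$ and $T\cap K_v$. Its law does not depend on $K_v$, so it is independent of $K_v$. Condition on these pairs and on the $\eta_v(T)$. Since ties have probability zero, we obtain

$$F_j(x)=\prod_v(1-u_v/2),\qquad\hat F_j(x)=\prod_v(1-e^{\theta_j}\hat u_v/2),$$

where $u_v=F^v(y_v)$, $\hat u_v=\hat F^v(y_v)$ and $y_v=(\eta_v(T)/x)^{1/\alpha}$.

For a random function $\psi$, define

$$\mathsf M[\psi]=\frac1{\Gamma(\alpha)}\int_0^\infty\mathrm E[\psi(y)]\,y^{\alpha-1}\,dy.$$

The points $(y_v,F^v,\hat F^v)$ have intensity $2x\mathsf M$. We have $\mathsf M[e^{-sy}]=s^{-\alpha}$ and $\mathsf M[ye^{-sy}]=\alpha s^{-1-\alpha}$, and $\mathsf M[y^re^{-y/8}]\lesssim\alpha$ for $r\in\{\frac12,1,2\}$.

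Put $\zeta_j=\mathsf M[\hat F_j]$. By the product formula and induction,

$$\mathrm EF_j(x)=e^{-x},\qquad\mathrm E\hat F_j(x)=\exp(-e^{\theta_j}\zeta_{j-1}x),\qquad\zeta_j=(e^{\theta_j}\zeta_{j-1})^{-\alpha}\in\{1,e^{-\theta_{j+1}}\}.$$

In particular, each $f_j$ is almost surely finite.

*Growth of the discrepancy.* Let $a_j=\mathsf M[|F_j-\hat F_j|]$ and $b_j=\mathsf M[|F_j-\hat F_j|^{1/2}]$. We show that, if $\alpha$ is small enough,

$$a_j\ge j\theta_{j+1}/10,\qquad b_j\le\alpha^{1/4}\sqrt{\theta_{j+1}}.\tag{16}$$

Both hold for $j=0$. Assume them for $j-1$, and write $\theta=\theta_j$, $\zeta=\zeta_{j-1}$ and $b=b_{j-1}$. Note that $a_{j-1}\le b\le1/2$. Decompose $F_j(x)-\hat F_j(x)=P+\sum_vd_v$, where

$$P=\prod_v(1-\hat u_v/2)-\hat F_j(x),\qquad d_v=\frac{\hat u_v-u_v}2\int_0^1\prod_{v'\ne v}\Big(1-\frac{su_{v'}+(1-s)\hat u_{v'}}2\Big)ds.$$

First,

$$0\le P\le(e^\theta-1)\sum_v\frac{\hat u_v}2\prod_{v'\ne v}\Big(1-\frac{\hat u_{v'}}2\Big)\le2\theta,$$

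since the last sum is the probability of exactly one success in independent trials. Also $\mathrm EP=e^{-\zeta x}-e^{-e^\theta\zeta x}$, so

$$\tfrac\theta2xe^{-2x}\le\mathrm EP\le2\theta xe^{-x/2}.$$

Next, the Mecke formula and $\zeta\le1$ give $\mathrm E\sum_v|d_v|\ge a_{j-1}xe^{-x}$.

Let $Z=\exp(-\frac12\sum_v\min\{u_v,\hat u_v\})$, so that $|d_v|\le|u_v-\hat u_v|Z$. Since $\mathsf M[\min\{F_{j-1},\hat F_{j-1}\}]\ge1-a_{j-1}\ge1/2$, the product formula gives $\mathrm EZ\le\mathrm E\sqrt Z\le e^{-x/8}$. Adding points only decreases $Z$, so the Mecke formula yields

$$\mathrm E\sum_v|d_v|^{1/2}\le2bxe^{-x/8},\qquad\mathrm E\sum_{v\ne v'}|d_vd_{v'}|^{1/2}\le4b^2x^2e^{-x/8}.$$

By subadditivity of the square root,

$$\mathrm E|F_j(x)-\hat F_j(x)|^{1/2}\le\sqrt{2\theta x}\,e^{-x/4}+2bxe^{-x/8}.$$

Hence $b_j\lesssim\alpha\sqrt\theta=\sqrt{\alpha\theta_{j+1}}$, which gives the second part of (16) for small $\alpha$.

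For the first part, use $|\sum_ix_i|\ge\sum_i|x_i|-\sum_{i\ne i'}|x_ix_{i'}|^{1/2}$, where the last sum is over ordered pairs. This follows by isolating the term of largest absolute value. Applied to $P$ and the $d_v$, it gives

$$\mathrm E|F_j(x)-\hat F_j(x)|\ge a_{j-1}xe^{-x}+\tfrac\theta2xe^{-2x}-A\alpha^{1/4}\theta(x+x^2)e^{-x/8}.\tag{17}$$

Thus $a_j\ge\alpha a_{j-1}+(\frac15-A\alpha^{1/4})\theta_{j+1}$. The constants depend on neither $j$ nor $\alpha$, so (16) follows for small $\alpha$.

*The gap.* Let $f$ be $-f_J$ clipped to $[0,L]$. The supremum of $|\mathrm{gap}(\phi)|$ over all 1-Lipschitz $\phi$ is the integral over $t\in[0,L]$ of the absolute difference between the true and empirical probabilities of $f\ge t$.

Given $(F_J,\hat F_J)$, this difference has mean $(1-|T|/(2m))(F_J-\hat F_J)(e^{\theta_Jt})$. The first factor is at least $1/2$, and $e^{\theta_Jt}\in[1,2]$. By Jensen's inequality, (16) and (17), the expected supremum is at least $J/A-A$. Linear interpolation on the unit grid puts $\phi$ in $\Phi_{2L}$ and changes its gap by at most $1$. □

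**Theorem 2.** *Let $m\ge2$, $k\ge1$, $p\ge1$, $\beta,M>0$, $n\in\{1,2\}$ and $B=(2M)^n$. There are a distribution and a deterministic algorithm with $|h_S(x)-y|\le M$ such that $f_S=c^n_{\rm MP}(h_S,\cdot,\cdot)$ is $\beta$-stable, under both replacement and deletion, and*

$$\Big\|\sup_{\phi\in\Phi_k}|R_\phi-\widehat R_\phi|\Big\|_p\gtrsim\min\Big\{B,\ \beta p+\beta\log\big(2+\min\{k,B/\beta\}\big)+B\sqrt{p/m}\Big\}.$$

*Proof.* Let $\mathcal W$ be the supremum of the left side over all such problems. We first transfer pointwise examples to pairs.

Let $f(T,z)\in[0,B/2]$ change by at most $\beta/4$ when a point is added to $T$. Take inputs $x=(\iota,z)$, where $\iota\in\{0,1\}$ is an independent fair bit. Give every input the label $M$, and set

$$h_S(x)=\iota\,(B/2+f(T,z))^{1/n}.$$

If exactly one member of a pair has $\iota=1$, the cost is $B/2+f(T,z)$ at that member. Otherwise the cost is at most $B/2$. In all cases it is 1-Lipschitz in each of the two values of $f$, so it is $\beta$-stable in both senses.

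For $\phi\in\Phi_{k-1}$ with $\phi(0)=0$, the function $t\mapsto\phi((t-B/2)_+)$ lies in $\Phi_k$. Averaged over the bits, its pairwise gap is within $B/(4m)$ of $\mathrm{gap}(\phi)/2$. The choice $f\equiv B/2$, $\phi(t)=t$ gives exactly $B/(4m)$, so $\mathcal W\ge B/(4m)$. By Jensen's inequality,

$$\mathcal W\ge\tfrac14\Big\|\sup_{\phi\in\Phi_{k-1}}|\mathrm{gap}(\phi)|\Big\|_p.$$

This also holds for a random $f$, since some realization has at least the average $p$th moment. It now suffices to obtain the three terms separately.

*The sampling term.* Let $f$ be $B/2$ times the indicator of half of $\mathcal X$, and let $\phi(t)=t$. The average of $m$ random signs has $L_p$ norm $\gtrsim\min\{1,\sqrt{p/m}\}$ (Hitczenko, 1993). Hence $\mathcal W\gtrsim B\min\{1,\sqrt{p/m}\}$.

*The term $\beta p$.* We exploit a unique extreme feature, as does Dewasurendra (2026). Let $L=6B/\beta$ and $\theta=\min\{1/4,p/L\}$. Using (15), define

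$$f(T,z)=\frac\beta{12}\min\Big\{L,\ \frac1\theta\log\frac{\min_{v:z\in K_v}\eta_v(T)}{\min_v\eta_v(T)}\Big\}.$$

Adding a point changes $f$ by at most $\beta/4$. The ratio of the first point of the Poisson process to the second is uniform on $(0,1)$. With probability $e^{-\theta L}\ge e^{-p}$ it is at most $e^{-\theta L}$, and then $f=\frac B21_{z\notin K_v}$ for the first point $v$. Given this event, $\phi(t)=t$ has mean gap at least $B\theta/8$. Hence $\mathcal W\gtrsim\min\{B,\beta p\}$.

*The logarithmic term.* If $\min\{k,B/\beta\}$ is below a large absolute constant, this term is $\lesssim\beta p$ and is already covered. Otherwise, apply Proposition 2 with the largest $J$ such that $2L\le k-1$ and $L\le6B/\beta$, and multiply $f$ by $\beta/12$. This gives $\mathcal W\gtrsim\beta J\gtrsim\beta\log(2+\min\{k,B/\beta\})$. □

Since no gap exceeds $B$, Theorem 1 gives the reverse inequality for every $\beta$-stable statistic. The right side of Theorem 2 is therefore the exact worst-case order.

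## 5 Conclusion

We showed that the assumptions of the classical stability bound for ranking control all Lipschitz transformations of the cost on one event. A convex transformation can be chosen after seeing the data with no loss in rate. In general, the additional term is $\beta$ times the logarithm of the variation of the derivative, and it adds to the confidence term. The moment bounds are optimal in all parameters, already for the magnitude-preserving cost. The absolute constants in our proofs are large, and we have not tried to optimize them.
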